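# Asymptotically tight running-time bounds for multi-row facility layout under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the time needed to solve the Multi-Row Facility Layout Problem with $n$ departments, integer lengths at most $L$, and a fixed number $m$ of rows. Up to polynomial factors, dynamic programming on the half grid of Hungerländer and Anjos finds an optimal layout in time $2^nL^{m-1}$, and a layout with relative gap $\gamma$ in time $2^n\gamma^{-m}$. We show that under the Strong Exponential Time Hypothesis the exponents of $L$ and $1/\gamma$ are asymptotically optimal. For every $\varepsilon>0$ and all sufficiently large $m$, neither can be lowered to $(1-\varepsilon)m$, even if $2^n$ is relaxed to $m^{\delta n}$ for some $\delta=\delta(\varepsilon)>0$. Under the weaker Exponential Time Hypothesis, the optimal running time for large $m$ and unrestricted lengths is $m^{\Theta(n)}$, a power of the number of row assignments. These bounds for exact algorithms also hold for space-free layouts.

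**Key Words:** Facilities planning and design, global optimization, dynamic programming, exact exponential algorithms, fine-grained complexity.

## 1 Introduction

Row layout problems ask where to put departments along parallel lines so that the traffic between them is cheap. An instance of the Multi-Row Facility Layout Problem (MRFLP) has $m$ rows, $n$ departments with positive integer lengths $\ell_i\le L$, and nonnegative integer weights $c_{ij}$. A *layout* gives each department a row and a center $x_i\in\mathbb R$, with $|x_i-x_j|\ge(\ell_i+\ell_j)/2$ whenever $i$ and $j$ share a row. The cost to be minimized is
$$\sum_{i<j}c_{ij}\,d(i,j),\qquad d(i,j)=|x_i-x_j|.$$
In the space-free version (SF-MRFLP), the rows start at a common origin and neighbors must touch. For $m=1$ we obtain the Single-Row Facility Layout Problem (SRFLP).

Throughout, $m$ is fixed, logarithms are binary, and $O^*$ hides factors polynomial in the encoding length of the input. These polynomials may depend on $m$.

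The (SRFLP) can be solved in time $O^*(2^n)$ whatever the lengths [14]. For more rows, Hungerländer and Anjos [10] use two devices: they discretize positions to the half grid, and they enumerate the row assignments. The first is expensive when the lengths are large, and the second when there are many rows. We ask whether these expenses belong to the method or to the problem.

**Toy Example.** A row can carry information over a long distance. Suppose that two immovable departments in one row enclose a long movable department and leave 80 units free. We insert departments of lengths $20+\sigma_0$ and $20+4\sigma_1$ to its left, and departments of lengths $20-\sigma_0'$ and $20-4\sigma_1'$ to its right, with all four parameters in $\{0,1,2,3\}$. The free space is filled exactly if and only if $\sigma_0=\sigma_0'$ and $\sigma_1=\sigma_1'$. The position of the long department has thus transmitted four bits. In this way $m$ rows can hold about $m\log L$ bits.

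The contribution of this paper is to show that almost all of this memory can be used, with only $O(1/\log m)$ departments per bit, to test the satisfiability of a formula. This gives the lower bounds in Table 1, which assume the Exponential Time Hypothesis (ETH) or its strong version (SETH).

Table 1: Running times for the (MRFLP), up to polynomial factors. Here $\varepsilon\in(0,1)$ is arbitrary, $\delta>0$ is independent of $m$, and the lower bounds hold for every sufficiently large $m$.

| Task | Achievable | Impossible | Assuming |
|---|---|---|---|
| Optimal layout, lengths at most $L$ | $2^nL^{m-1}$ | $m^{\delta n}L^{(1-\varepsilon)m}$ | (SETH) |
| Cost at most $1+\gamma$ times the optimum | $2^n\gamma^{-m}$ | $m^{\delta n}\gamma^{-(1-\varepsilon)m}$ | (SETH) |
| Optimal layout, unrestricted lengths | $(16m)^n$ | $m^{\delta n}$ | (ETH) |

The lower bounds apply to all algorithms, whichever formulation, relaxation or branching rule they use. They are asymptotic in $m$ and say nothing about two or three rows.

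Section 2 reviews earlier work and states the hypotheses. Section 3 proves the upper bounds. Section 4 encodes formulas as layouts. The key result, Theorem 7, follows in Section 5.

## 2 Previous Exact Approaches and Lower Bounds

### 2.1 Row Layout Problems

The $O^*(2^n)$ algorithm for the (SRFLP) is the dynamic program of Picard and Queyranne [14]. Mixed-integer models for two rows were given by Chung and Tanchoco [5] and Amaral [2]. Hungerländer and Anjos [10] proved that some optimal layout lies on the half grid, and they solve a semidefinite relaxation for each row assignment. Fischer et al. [9] combine the enumeration with mixed-integer models, and Dahlbeck et al. [8] give combinatorial bounds on the optimal value. We know of no published lower bound on the running time that separates the (MRFLP) from the $O^*(2^n)$ bound for one row.

### 2.2 Conditional Lower Bounds

The (ETH) states that for some $s>0$, 3-SAT with $N$ variables cannot be solved in time $O^*(2^{sN})$. The (SETH) states that for every $\eta>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O^*(2^{(1-\eta)N})$. Let $(k,D)$-SAT be the restriction of $k$-SAT to formulas in which every variable occurs in at most $D$ clauses. We use the following standard consequence of the sparsification lemma [11, 12].

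**Lemma 1** *Under the (ETH) there are $D$ and $s>0$ such that $(3,D)$-SAT has no $O^*(2^{sN})$ algorithm. Under the (SETH), for every $\eta>0$ there are $k$ and $D$ such that $(k,D)$-SAT has no $O^*(2^{(1-\eta)N})$ algorithm.*

Two lines of work are closest to ours. The first bounds pseudopolynomial algorithms for Subset Sum [1], bin packing [13] and parallel machine scheduling [4]. The idea of storing a truth assignment in the digits of sums comes from there. Bin packing, however, can be solved in time $O^*(2^n)$ for any number of bins [3]. Its hardness therefore cannot exclude any layout algorithm that is allowed the time of the single-row dynamic program.

The second line excludes single-exponential algorithms for constraint satisfaction [17], channel assignment [16] and subgraph isomorphism [7]. These bounds leave the constant in the exponent open. We borrow the grouping of variables into larger labels from [7, 17], and the guessing of label multiplicities from Cygan et al. [7]. Our reduction has to meet the demands of both lines at once: it must use few departments and waste almost none of the digits of their lengths.

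## 3 Upper Bounds from Dynamic Programming

This section gives the algorithms that the lower bounds will match. They use standard techniques. Let $c(S)$ be the total weight between a set $S$ of departments and its complement. If the departments are numbered so that $x_1\le\dots\le x_n$, the cost equals
$$\sum_{t=1}^{n-1}(x_{t+1}-x_t)\,c(\{1,\dots,t\}).\tag{1}$$

The *contact graph* of a layout joins two departments if they have the same center or touch in a row. Lemma 2 restates Theorem 2 of [10] together with the shifting argument behind it.

**Lemma 2** *Some optimal layout of the (MRFLP) has a connected contact graph. After a translation, all its centers lie in $\frac12\mathbb Z$.*

*Proof.* Take an optimal layout with the fewest components, and suppose there are at least two. One component can be shifted slightly in either direction. The cost is linear in the shift until a new contact arises, so by optimality it is constant. Shifting towards a department outside the component eventually creates a contact, a contradiction. Finally, the centers of adjacent vertices differ by a multiple of $1/2$. $\square$

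**Theorem 3** *The (MRFLP) and the (SF-MRFLP) can be solved in time $O^*(2^nL^{m-1})$, and also in time $O^*((16m)^n)$.*

*Proof.* We insert the departments in the order of their centers.

For the first bound, a state consists of the set $S$ of placed departments, a current department $j$, its row $r$, and numbers $e_s$ for the rows $s\ne r$. Here $e_s$ is the right end of row $s$ minus $x_j$. It is replaced by $-L$ if it is smaller than $-L$ or the row is empty. Thus $e_s$ is a multiple of $1/2$ in $[-L,L/2]$. There are two moves, after each of which the $e_s$ are updated:

- Slide $j$ to the right by $1/2$, at cost $c(S)/2$.
- Add $j$ to $S$ and put $e_r=\ell_j/2$. Choose the next department $j'$ and its row $r'$. Advance by $\max\{0,e_{r'}+\ell_{j'}/2\}$, paying this distance times the new $c(S)$.

By (1), paths from $S=\emptyset$ to $|S|=n-1$ describe the layouts on the half grid, with their costs. There are $O^*(2^nL^{m-1})$ arcs, so a shortest path computation suffices.

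For the (SF-MRFLP) we start with $e_s=-\ell_j/2$, forbid slides, and require $e_{r'}+\ell_{j'}/2\ge0$. If the row assignment is given, then $S$ and $j$ determine the state. Enumerating the assignments therefore solves this version in time $O^*((2m)^n)$.

It remains to prove the second bound for the (MRFLP). Now a state records $S$, the last department of each row, and the relative positions of these departments. An arc inserts one department without overlap and without moving left, at the cost given by (1). It is determined by $S$ and the rows and relative centers of a set $X$ of at most $m+1$ departments.

Fix a layout as in Lemma 2 and a spanning tree of its contact graph. The minimal subtree containing $X$ splits, at $X$ and at its branching vertices, into at most $2m-1$ paths. The displacement along a path is a combination of the half-lengths of its departments with coefficients in $\{0,\pm1,\pm2\}$. There are polynomially many choices for the path ends and their coefficients. Every other department either contributes nothing or has one of four coefficients in one path, which gives at most $8m$ choices. Hence we can list $O^*(2^n(8m)^n)$ arcs that include those of an optimal layout. $\square$

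Theorem 4 replaces $L$ by $1/\gamma$, by trimming the state space in the manner of Sahni [15].

**Theorem 4** *Given a rational $\gamma\in(0,1]$, a layout for the (MRFLP) of cost at most $1+\gamma$ times the optimum can be found in time $O^*(2^n\gamma^{-m})$.*

*Proof.* Let $\kappa=\lceil2(n+1)/\gamma\rceil$ and $\beta=1+1/\kappa$, and let $L'$ be the least power of two with $L'\ge L$. Let $G$ consist of $0$ and all numbers $2^i(1+j/\kappa)\le L'$ with integers $i\ge-1$ and $0\le j<\kappa$. Then $|G|=O^*(1/\gamma)$, and consecutive positive elements have ratio at most $\beta$.

A state records $S$ and, for each nonempty row, its last department and a lower bound $a\in G$ on the distance from that department to the latest center. An arc advances by some $s\in G$ at cost $s\,c(S)$ and appends a department $j$ to a row. If that row ends with $i$, we require $a+s\ge(\ell_i+\ell_j)/2$. The bound of this row becomes $0$, and every other bound becomes $a+s$ rounded down to $G$. There are $O^*(2^n|G|^m)$ arcs, and every complete path gives a layout of the same cost.

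Take an optimal layout on the half grid. Replace each step $s$ between consecutive centers by the least $s'\in G$ with $s'\ge\min\{L',\beta^ns\}$. Suppose that a department was placed $i$ steps ago and is at distance $t$ in the optimal layout. By induction on $i$, its recorded bound is at least $\min\{L',\beta^{n-i}t\}$. Hence all the tests are passed. The cost grows by a factor of at most $\beta^{n+1}\le e^{\gamma/2}\le1+\gamma$. $\square$

## 4 A Multi-Row Model for Satisfiability

The reduction passes through an auxiliary Token Placement Problem (TPP). An instance has positive integers $Z,\Delta,P$ and the following data:

- a set of *sites* in $\{2,\dots,Z-\Delta-1\}$, partitioned into *groups*;
- a demand $n_z$ for each site $z$, with $n_z=0$ for all other integers;
- $\nu\ge1$ *tokens* $u$, each with an integer value $p_u$, $|p_u|<P$, and a list $A_u$ of sites, any two of which differ by more than $2\Delta$;
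- a set of *conflicting* pairs of tokens.

A solution chooses $z_u\in A_u$ for every token so that

- (T1) each site $z$ receives exactly $n_z$ tokens;
- (T2) the values of the tokens in each group sum to zero;
- (T3) $|z_u-z_v|\ge\Delta$ for every conflicting pair.

The *span* of a group is the smallest interval containing its sites. The *width* of an instance is the largest number of spans with a common point. An instance is *balanced* if $\sum_zn_z=\nu$ and $\sum_up_u=0$. Unbalanced instances have no solution.

### 4.1 From Formulas to Tokens

Lemma 5 stores a truth assignment in about $(1-\theta)m$ groups. The remaining width is used to bring the variables of each clause together.

**Lemma 5** *Let $k\ge3$, $D\ge1$ and $0<\theta\le1/2$. There are $C$ and $m_0$, depending only on $k,D,\theta$, with the following property for each fixed $m\ge m_0$. Given a $(k,D)$-SAT formula with sufficiently many variables $N$, we can list at most $2^{CN/\log m}$ instances of the (TPP), in polynomial time each, such that the formula is satisfiable if and only if one of them has a solution. Each instance has width at most $m-2$ and*
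$$\nu\le CN/\log m,\qquad Z\le Cm^2,\qquad P\le m\,2^{N/((1-\theta)m)}.$$

*Proof.* Constants hidden by $O$ in this proof depend only on $k,D,\theta$. Put
$$R=\lceil(1-\theta)m\rceil,\quad b=\lfloor\tfrac12\log m\rfloor,\quad q=2^b,\quad h=\Big\lceil\frac N{Rb}\Big\rceil,\quad \mu=2kD,\quad g=\Big\lceil\frac{8k^2D}\theta\Big\rceil.$$
Choose $m_0$ so that $b\ge k$, $R\ge g$ and $m\ge8/\theta$. For large $N$ we have $mh=O(N/\log m)$. We assume that no clause is empty.

*Step 1: Distributing the clauses.* Partition the variables into $R$ *registers* of at most $hb$ variables each. Partition the registers into $g$ nonempty bundles of at most $2m/g$ registers each. There is one *pass* for every set of $k$ bundles, and the registers in these bundles are its *sources*. Assign each clause to a pass whose sources contain all its variables.

Consider a pass with $\rho\le2km/g$ sources. Give it $\mu\rho\le\theta m/2$ *buffers*, and put $h'=\lfloor h/\rho\rfloor$. For large $N$ we have $bh'-k\ge hb/(2\rho)$. We assign the clauses of the pass to its buffers so that each buffer receives at most $bh'$ variable occurrences from each source.

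This can be done greedily, as in a Clos network [6]. Call a buffer *crowded* for a source if it already has more than $bh'-k$ occurrences from that source. A source has at most $Dhb$ occurrences, so fewer than $2D\rho$ buffers are crowded for it. The next clause involves at most $k$ sources. Hence one of the $2kD\rho$ buffers is crowded for none of them, and we put the clause there. In the end each buffer has at most $\rho bh'\le hb$ clauses.

*Step 2: Rounds, cells and wires.* We form a sequence of *rounds*. It begins with an opening round for each register. The passes follow one after another. Each has one round per source and then one round per buffer. Number the rounds $1,\dots,T$, where $T\le(1+2g^k)m=O(m)$.

Rounds contain *in-cells* and *out-cells*. A cell stores an ordered set of at most $b$ variables. A *label* $\sigma\in\{0,\dots,q-1\}$ assigns values to these variables through its binary digits. A *wire* is an out-cell together with an in-cell of a later round that stores the same ordered set. Each wire belongs to a group and has a digit $e\in\{0,\dots,h-1\}$. Its out-cell has *coefficient* $q^e$ and its in-cell has coefficient $-q^e$. We create the following cells.

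- Any two consecutive rounds of the same register are joined by $h$ wires that together store the register. These wires form a group and have distinct digits.
- In each pass, the round of source $i\in\{0,\dots,\rho-1\}$ is joined to the round of buffer $j\in\{0,\dots,\mu\rho-1\}$ by $h'$ wires. They store the variables of $i$ that occur in the clauses of $j$. Their digits are
$$((i+j)\bmod\rho)\,h'+e,\qquad 0\le e<h'.\tag{2}$$
All wires entering a buffer form a group. By (2) their digits are distinct.
- Each buffer round has at most $2kh$ further out-cells, called *check cells*. The clauses of the buffer are divided among them, at most $\lfloor b/k\rfloor$ per cell, and each stores the variables of its clauses. Check cells have coefficient $0$ and belong to the group of the buffer.

Call a labeling of all cells *valid* if

1. in each group, the sum of coefficient times label is zero;
2. an in-cell and an out-cell of the same round agree on their common variables;
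3. each check cell satisfies its clauses.

A satisfying assignment gives a valid labeling, with unused bits set to zero.

Conversely, take a valid labeling. By condition 1 and the uniqueness of base-$q$ expansions, both ends of every wire have the same label. Outside the opening rounds, each variable of an out-cell is also stored in an in-cell of the same round. By condition 2 and induction on the rounds, all cells agree with the assignment made in the opening rounds. By condition 3 this assignment satisfies the formula.

*Step 3: Blocks.* Within each round, number the cells that have the same coefficient. The *type* of a cell is its coefficient together with this number. The in-cells of a round belong to one group, so in-cells have at most $h$ types. By (2), a source uses each digit for at most $\mu$ buffers. Hence out-cells have at most $(\mu+1)h+2kh$ types. In total there are $J=O(h)$ types and $\nu\le TJ=O(mh)$ cells.

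Let $Q=\lceil\sqrt{T+1}\rceil$. An *in-block* consists of the in-cells of one type whose rounds $t$ have a given value of $\lfloor t/Q\rfloor$. An *out-block* consists of the out-cells of one type whose rounds have a given value of $t\bmod Q$. There are at most $QJ$ blocks. A block has at most one cell per round, and an in-block and an out-block have at most one round in common.

We create one instance for each way of choosing, for every block $B$, a multiset of $|B|$ labels. Since $qQ=O(m)$, the number of choices is
$$\prod_B\binom{|B|+q-1}{q-1}\le2^{\nu+qQJ}=2^{O(mh)}.$$

*Step 4: The instances.* Say that a group covers all rounds from its first to its last. A round is covered by at most one group per register, one more if it is itself a register round, and the buffer groups of one pass. Their number is at most
$$R+1+\theta m/2\le m-2.\tag{3}$$
Each group with a cell in round $t$ gets its own site in $\{4mt+1,\dots,4mt+m\}$. The demand of the site is the number of cells of that group in round $t$. Put $\Delta=m$, $Z=4m(T+1)$ and $P=q^h\le2^{N/R+b}$. Sites of one round differ by less than $\Delta$, and sites of different rounds by more than $2\Delta$. By (3) the width is at most $m-2$.

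Each label $\sigma$ chosen for a block becomes a token. Its value is $\sigma$ times the coefficient of the block. Its list consists of the sites of the cells of the block, omitting check cells in which $\sigma$ violates a clause. Two tokens conflict in either of the following cases:

- They belong to the same block.
- They belong to an in-block and an out-block with a common round, and their labels, put on the two cells of that round, disagree on a variable.

In a solution, the tokens of a block go to different rounds, so every cell receives exactly one label. Condition 1 is then (T2), and condition 3 is expressed by the lists. An in-block and an out-block share at most one round, so (T3) for the second kind of conflict is exactly condition 2. Thus a solution gives a valid labeling. Conversely, a valid labeling solves the instance defined by its own multisets. $\square$

### 4.2 From Tokens to Departments

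Lemma 6 realizes each group as a stretch of one row, as in the toy example. Two extra rows enforce the lists and the conflicts, using only nonnegative weights.

**Lemma 6** *Let a balanced instance of the (TPP) of width at most $m-2$ be given. In time polynomial in $\nu$, $Z$, $m$ and $\log P$ we can construct an $m$-row instance, a positive integer $K$ and a rational $\gamma\in(0,1]$ with*
$$n\le3\nu+O(Z+m),\qquad \max\{L,1/\gamma\}\le P\,(\nu+Z+m)^{O(1)}$$
*and the following properties. If the (TPP) instance has a solution, some space-free layout costs at most $K$. Otherwise every layout costs at least $(1+2\gamma)K$.*

*Proof. Step 1: The skeleton.* Put $\Lambda=20(Z+1)$. We cut $m$ copies of $[0,\Lambda]$ into *large* departments. The cutting points are called *joints*.

- The *reference row* is cut at all odd integers. For even $x$ with $0<x<\Lambda$, let $M(x)$ be its department centered at $x$.
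- The *control row* is cut at $20z$ for $z=1,\dots,Z$. Let $C_z$ be its department $[20z,20z+20]$, for $z=0,\dots,Z$.
- The other $m-2$ rows are *storage rows*. By interval coloring, assign the groups to them so that the spans in each row are disjoint. Cut the row of a group at $20z+2$ for each of its sites $z$. For its last site $z$, also cut at $20z+4$ and $20z+8$. The department between these two cuts is the *stop* of the group.

No two rows have a joint at the same point. We write $\bar\ell_i$ and $\xi_i$ for the length and center of a large department in the skeleton.

*Step 2: The lengths.* Let $P'=P+4\nu$. Each token $u$ gives three *small* departments: two *pointers* $u^0,u^1$ of length $2$, and a *carrier* $u$ of length $P'+p_u>4\nu$. Their total length is $E=4\nu+P'\nu$. Put $a_z=n_z+n_{z-\Delta}$.

Let $U>3E$ be an integer, to be fixed in Step 5. A large department has length $U\bar\ell_i$, with three adjustments.

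- Shorten $C_z$ by $2a_z$.
- Lengthen $M(20z+8)$ by $a_z$ and shorten $M(20z+12)$ by $a_z$.
- For each group $\Gamma$, shorten the department preceding its stop by $s_\Gamma=P'\sum_{z\in\Gamma}n_z$.

The large and small departments are called *inner*. Let $n'$ be their number. Their total length is $m\Lambda U$.

Some departments have a *home* position. The reference departments are at home when packed in order from $0$. The home of $C_z$ is $[20zU+2a_z,\,20(z+1)U]$. The home of a stop is its skeleton position scaled by $U$. At home, $C_z$ has the same center as $M(20z+10)$, and a stop after site $z$ has the same center as $M(20z+6)$. We call these pairs *partners*.

Finally, add $m$ left and $m$ right *walls*, each of length $2HU$, where $H=n'\Lambda$. Let $w$ be a left wall and $w'$ a right wall.

*Step 3: Eliminating spaces.* Let $F_1$ be the sum of the distances between partners, between $w$ and the other left walls, and between $w'$ and the other right walls. Let
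$$F_2=\sum_{i\text{ inner}}\big(d(i,w)+d(i,w')\big),\qquad f_2=n'(2H+\Lambda)U.$$

Suppose that $F_1=0$. Then each row contains one wall of each kind, so $d(w,w')\ge2HU$. If some inner department is not between the walls, then $F_2\ge2HU(n'+1)>f_2$. Otherwise $F_2=n'd(w,w')\ge f_2$, with equality exactly when there is no space between the walls.

Call a layout *tight* if $F_1=0$ and $F_2=f_2$. After a reflection and a translation, $w$ is on the left and the inner departments fill $[0,\Lambda U]$ in every row.

The *coarse image* of a tight layout keeps the order in each row. It gives large departments the length $\bar\ell_i$ and small departments the length $0$, and it centers the walls at $-H$ and $\Lambda+H$. After scaling by $U$, the lengths have changed by at most $3E<U$ in total. Hence the inner departments of every row of the coarse image have total length exactly $\Lambda$. Its distances $\bar d$ are multiples of $1/2$ and satisfy
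$$|d(i,j)-U\bar d(i,j)|\le6E.\tag{4}$$

*Step 4: Four tests on the coarse image.* We define weighted sums of distances $\Phi_1,\dots,\Phi_4$ and targets $\varphi_1,\dots,\varphi_4$. A tight layout *passes* test $i$ if $\Phi_i=\varphi_i$. In each case we show that $\Phi_i\ge\varphi_i$ whenever the earlier tests are passed.

*Test 1* fixes the skeleton. Summing over the large departments, let
$$\Phi_1=\sum_i2\bar\ell_i\xi_i\,\bar d(i,w'),\qquad\varphi_1=\sum_i2\bar\ell_i\xi_i(\Lambda+H-\xi_i).$$
Let $\bar x_i$ be the coarse centers. Integrating $x^2$ over all rows gives $\sum_i(\bar\ell_i\bar x_i^2+\bar\ell_i^3/12)=m\Lambda^3/3$, and the same identity holds for the $\xi_i$. Therefore
$$\Phi_1-\varphi_1=\sum_i\bar\ell_i(\bar x_i-\xi_i)^2\ge0.$$

Suppose that equality holds. Since the joints are distinct, each row contains the large departments of one skeleton row, in their order. In the actual layout the reference departments have total length $\Lambda U$, so they are at home. By $F_1=0$, all $C_z$ and all stops are at home too.

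The interval left before $C_z$ has length $2a_z\le4\nu$. It is too short for a carrier, so it contains exactly $a_z$ pointers. Since $\sum_za_z=2\nu$, this accounts for all pointers. Consequently:

- exactly $a_z$ pointers have coarse position $20z$;
- all carriers lie in storage rows;
- the carriers between the stop of $\Gamma$ and the preceding stop or wall have total length $s_\Gamma$.

In particular, the sum $\Sigma$ of all coarse distances within the set of pointers and reference departments is now a known constant. We may therefore use negative weights on these pairs in the later tests. Adding a multiple of $\Sigma$ makes the weights nonnegative and only shifts the target.

*Test 2* enforces the lists. Give $u^0$ the list $A_u$ and $u^1$ the list $A_u+\Delta$. For a pointer $\pi$, the expression
$$\bar d(\pi,M(20z-20))-2\bar d(\pi,M(20z))+\bar d(\pi,M(20z+20))$$
equals $40$ if $\pi$ is at $20z$, and $0$ otherwise. Let $\Phi_2$ be minus the sum of these expressions over all pointers and all $z$ in their lists. Then $\Phi_2\ge\varphi_2:=-80\nu$, with equality exactly when every pointer respects its list. In that case write $20z_u$ for the position of $u^0$.

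*Test 3* keeps the three departments of a token together:
$$\Phi_3=\sum_u\big(\bar d(u^0,u^1)+\bar d(u^0,u)\big),\qquad\varphi_3=(20\Delta+2)\nu.$$
The elements of $A_u$ are more than $2\Delta$ apart. So $\bar d(u^0,u^1)\ge20\Delta$, with equality exactly when $u^1$ is at $20(z_u+\Delta)$. A carrier lies at $0$, at $\Lambda$, or at a joint congruent to $2$, $4$ or $8$ modulo $20$. So $\bar d(u^0,u)\ge2$, with equality exactly when $u$ is at $20z_u+2$.

Suppose that this test is passed, and let $y_z$ count the tokens with $z_u=z$. Then $y_z+y_{z-\Delta}=a_z=n_z+n_{z-\Delta}$ for all $z$. Induction on $z$ gives $y_z=n_z$, which is (T1). The carriers of a group $\Gamma$ therefore have total length $s_\Gamma+\sum_{z_u\in\Gamma}p_u$, and (T2) follows.

*Test 4* enforces the conflicts. Summing over the conflicting pairs, let
$$\begin{aligned}\Phi_4&=\sum_{\{u,v\}}\big(\bar d(u^0,v^1)+\bar d(u^1,v^0)-\bar d(u^0,v^0)-\bar d(u^1,v^1)\big)\\&=40\sum_{\{u,v\}}\max\{0,\Delta-|z_u-z_v|\}.\end{aligned}$$
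Thus $\Phi_4\ge\varphi_4:=0$, with equality exactly when (T3) holds.

A tight layout that passes all tests hence yields a solution. Conversely, given a solution, insert $u^0$, $u^1$ and $u$ at the joints $20z_u$, $20(z_u+\Delta)$ and $20z_u+2$. Pack every row without spaces between two walls. By (T1) and (T2), all partners are at home and all rows have the same length. This layout is space-free and tight, and it passes all tests.

*Step 5: The objective.* Make the weights of $\Phi_2$ and $\Phi_4$ nonnegative as described, and adjust their targets. Put
$$W=1+2\sum_i|\varphi_i|,\qquad\Phi=\sum_{i=1}^4W^{4-i}\Phi_i,\qquad\varphi=\sum_{i=1}^4W^{4-i}\varphi_i>0.$$
If a tight layout first fails test $i$, then $\Phi_i\ge\varphi_i+1/2$, while all later $\Phi_j$ are nonnegative. By the choice of $W$, this gives $\Phi\ge\varphi+1/2$.

Let $\omega$ be the sum of the weights in $\Phi$. Both $\omega$ and $\varphi$ are independent of $U$ and polynomially bounded in $\nu+Z+m$. Fix $U=48\omega E$. Let $F_3$ be $\Phi$ with $d$ in place of $\bar d$. By (4), $|F_3-U\Phi|\le U/8$ on tight layouts. Define
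$$W_2=2U(\varphi+1),\qquad K=W_2f_2+U\varphi+U/8,\qquad W_1=2K+U,\qquad\gamma=\frac U{8K}.$$
The objective is $W_1F_1+W_2F_2+F_3$. Its weights are nonnegative integers.

If there is a solution, the layout built from it costs at most $K$. Suppose there is none. By Lemma 2 it suffices to consider layouts on the half grid, and there are three cases.

- If $F_1>0$, the cost is at least $W_1/2\ge K+U/4$.
- If $F_1=0$ and $F_2>f_2$, the cost is at least $W_2(f_2+1/2)\ge K+U/4$.
- If the layout is tight, it fails a test. Its cost is at least $W_2f_2+U(\varphi+1/2)-U/8=K+U/4$.

In all cases the cost is at least $K+U/4=(1+2\gamma)K$.

There are $O(Z+m)$ large departments and walls. Finally, $L=2HU$ and $1/\gamma=16(\varphi+1)f_2+8\varphi+1$. Both are at most $E$ times a polynomial in $\nu+Z+m$, which gives the stated bounds. $\square$

## 5 Lower Bounds on the Running Time

We now combine the two lemmas.

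**Theorem 7** *Assume the (SETH). For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $m_0$ such that the following hold for every fixed $m\ge m_0$.*

*(a) Neither the (MRFLP) nor the (SF-MRFLP) can be solved in time $O^*(m^{\delta n}L^{(1-\varepsilon)m})$.*

*(b) No algorithm, given an instance of the (MRFLP) and $\gamma\in(0,1]$, finds a layout of cost at most $1+\gamma$ times the optimum in time $O^*(m^{\delta n}\gamma^{-(1-\varepsilon)m})$.*

*Under the (ETH) alone, there are absolute constants $\delta>0$ and $m_0$ for which both statements hold with $\delta m$ in place of $(1-\varepsilon)m$.*

*Proof.* Apply Lemma 5 to a $(k,D)$-SAT formula, discard the unbalanced instances, and apply Lemma 6 to the others. Enlarge $C$ by an absolute factor. For fixed $m$ and large $N$, we obtain at most $2^{CN/\log m}$ layout instances with
$$n\le\frac{CN}{\log m},\qquad\max\{L,1/\gamma\}^m=O^*\big(2^{N/(1-\theta)}\big).\tag{5}$$
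The constant $C$ does not depend on $m$. Run an algorithm as in (a) or (b) on each instance. The formula is satisfiable if and only if some run returns a layout of cost at most $(1+\gamma)K$.

If the exponent of $L$ or $1/\gamma$ in the running time is $\alpha m$, then by (5) the total time is $O^*(2^{\zeta N})$, where
$$\zeta=\frac C{\log m}+\delta C+\frac\alpha{1-\theta}.$$

Under the (SETH), take $\theta=\varepsilon/2$, and take $k,D$ from Lemma 1 with $\eta=\theta/3$. For $\alpha=1-\varepsilon$ the last term is at most $1-\theta$. Choose $\delta=\theta/(3C)$ and $m_0$ with $\log m_0\ge3C/\theta$. Then $\zeta\le1-\theta/3$, which contradicts Lemma 1.

Under the (ETH), take $k=3$, $\theta=1/2$ and $\alpha=\delta$, with $D$ and $s$ from Lemma 1. Then $\zeta\le s$ for small $\delta$ and large $m_0$, again a contradiction. $\square$

Corollary 8 shows where each of the two exact algorithms of Theorem 3 is essentially optimal. For rational $\lambda>0$, let $\tau(m,\lambda)$ be the infimum of all $\tau$ such that instances of the (MRFLP) with $L^m\le2^{\lambda n}$ can be solved in time $O^*(2^{\tau n})$.

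**Corollary 8** *We have $\tau(m,\lambda)\le\min\{\lambda+1,\ \log m+4\}$. Under the (SETH), for every $\varepsilon\in(0,1)$ there are $\delta>0$ and $m_0$ such that*
$$\tau(m,\lambda)\ge(1-\varepsilon)\lambda\qquad\text{for }m\ge m_0\text{ and }\lambda\le\delta\log m.$$
*Under the (ETH), $\tau(m,\lambda)=\Theta(\min\{\lambda,\log m\})$ for $\lambda\ge1$ and all sufficiently large $m$, with absolute constants.*

*Proof.* The upper bound is Theorem 3. For the lower bounds let $\theta\le1/4$ and $\lambda\le(\log m)/C$. Pad the instances in (5) with departments of length one and weight zero until
$$n=\Big\lceil\frac N{(1-2\theta)\lambda}\Big\rceil.$$
This leaves the optimum unchanged, and $L^m\le2^{\lambda n}$ for large $N$. An $O^*(2^{\tau n})$ algorithm now decides the formula in time $O^*(2^{\zeta N})$ with
$$\zeta=\frac C{\log m}+\frac\tau{(1-2\theta)\lambda}.$$

Under the (SETH), take $\theta=\eta=\varepsilon/4$, $\delta=1/C$ and $\log m_0\ge C/\theta$. Lemma 1 gives $\zeta\ge1-\theta$, so $\tau\ge(1-2\theta)^2\lambda\ge(1-\varepsilon)\lambda$.

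Under the (ETH), take $\theta=1/4$ and $\log m_0\ge2C/s$. Then $\zeta\ge s$ gives $\tau\ge s\lambda/4$. Larger values of $\lambda$ are covered because $\tau(m,\lambda)$ is nondecreasing in $\lambda$. $\square$

## 6 Summary and Future Research Directions

We determined, under the (SETH) and asymptotically in the number of rows, what each additional row costs. It costs a factor $L$ for an optimal layout and a factor $1/\gamma$ for a guaranteed gap $\gamma$. The dependence on the lengths can be removed at the price of $m^{O(n)}$ time, and under the (ETH) this price is necessary. The two expenses in the approach of Hungerländer and Anjos [10], the half grid and the row assignments, thus reflect the problem itself: in the worst case one of them has to be paid.

Our threshold $m_0$ is large, and the best trade-off between $n$ and $L$ for two rows remains open. So does the constant in the exponent of $m^{\Theta(n)}$. Lemma 5 does not mention layouts, and it may give bounds of the same kind for parallel machine problems with pairwise constraints between jobs.
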